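\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{Control sets of nonlinear tridiagonal control systems on $\R^n$. The cooperative case.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study chains of $n$ nonlinear scalar equations with nearest-neighbor coupling, driven at one end by a bounded input. The vector field is $C^1$ and globally Lipschitz, the forward couplings are uniformly positive, and the backward couplings are nonnegative. We prove that the control sets with nonempty interior correspond bijectively to the arcs of equilibria whose control lies in the interior of the control range. Their interiors are diffeomorphic to $\R^n$, and their reachability order is decided by counting sign changes. For a bounded arc that crosses the control range and has a hyperbolic end, we parametrize the interior explicitly by switching times. If all arcs are bounded and all equilibria of the two extreme controls are hyperbolic, the only other control sets are the unstable ones among these equilibria.
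\end{abstract}

\section{Introduction}

A series of reactors, a signaling cascade and a discretized rod share one architecture. Each unit interacts with its neighbors, and the operator acts at one end with an input of limited size. Such a device may have many operating regimes. One wants to know which states can be exchanged reversibly, what the regions formed by these states look like, and which irreversible transitions between them are possible. In the language of Colonius and Kliemann \cite{CK}, one asks for the control sets and their order.

Explicit answers are rare. For scalar equations, the control sets can be read off from the equilibria \cite[Chapter 8]{CK}. A controllable linear system with zero inside the control range $\Omega$ has exactly one control set with nonempty interior \cite[Example 3.2.16]{CK}; see \cite{HLQ} for a bang-bang description of the null controllable region. Ayala, Da Silva and Rojas \cite{ADR} treat planar linear systems with real eigenvalues and an arbitrary interval $\Omega$. For a singular matrix, they show that the position of zero relative to $\Omega$ decides whether control sets exist. For a saddle they obtain a rectangle. For a node they parametrize the interior of the control set by two switching times, and in the unstable case they find two one-point control sets on its boundary. For nonlinear systems in higher dimensions, the descriptions known to us need a small control range or uniform hyperbolicity \cite{CK,Kawan}, or concern bilinear and affine systems \cite{CRS}.

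In this paper we show that the picture of \cite{ADR} depends neither on linearity nor on the dimension. A controllable one-input linear system with real eigenvalues can be written as $\dot x_i=x_{i-1}+\lambda_ix_i$, with $x_0=u$. We consider all systems
$$\dot x_i=F_i(x_{i-1},x_i,x_{i+1}),\qquad x_0=u\in\Omega,$$
where the $F_i$ are $C^1$ with bounded derivatives, uniformly increasing in $x_{i-1}$ and nondecreasing in $x_{i+1}$. They can have arbitrarily many control sets. Their equilibria form a curve $p(a)$, parametrized by $a=x_n$, and the control $U(a)$ which sustains $p(a)$ is found by solving $n$ scalar equations in turn. Call the components of $U^{-1}(\inner\Omega)$ {\it arcs}. For every compact interval $\Omega$ with nonempty interior we prove the following.

\begin{itemize}
\item The control sets with nonempty interior correspond bijectively to the arcs (Theorem \ref{bijection}). The interior of each is diffeomorphic to $\R^n$ (Theorem \ref{cell}). Their order is given by an explicit inequality between numbers of sign changes (Theorem \ref{order}). No nondegeneracy is assumed.
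\item If a bounded arc joins the two ends of $\Omega$ and one of its end equilibria is hyperbolic, then $n$ switching times give a diffeomorphism from $(0,+\infty)^n$ onto the interior of its control set (Theorem \ref{param}). The rectangle and the parametrization in \cite{ADR} are both instances of this map.
\item If all arcs are bounded and the ends of $\Omega$ are regular values of $U$, the remaining control sets are exactly the unstable equilibria of the two extreme controls (Theorem \ref{all}).
\end{itemize}

Our main tool, the decay of the number of sign changes, goes back to Gantmacher and Krein \cite{GK} and Schwarz \cite{Schwarz}; see the survey \cite{MS}. For uncontrolled chains, Smillie \cite{Smillie} used it to prove convergence, and Fusco and Oliva \cite{FO} to prove transversality. Lemmas \ref{signs}, \ref{output} and \ref{dichotomy} adapt these classical ideas, and Proposition \ref{markov} adapts the Markov moment problem \cite{KN} and Feldbaum's theorem on $n$ intervals \cite{Feldbaum}. For parabolic equations, steering along a path of steady states was introduced in \cite{CT} and carried out under constraints in \cite{PZ}, while \cite{PTZ,RZ} use steady states as barriers through the comparison principle. Theorem \ref{order} is a control counterpart of the criteria for heteroclinic connections in \cite{FR,Wolfrum}. That a connected family of linearly controllable equilibria lies in one control set is standard. The essential point here is the converse: every closed trajectory contracts to an equilibrium without enlarging the range of its control (Lemma \ref{contract}).

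Section 2 introduces the systems and their basic controllability properties. Section 3 determines the control sets, first for arbitrary arcs and then for bounded arcs with hyperbolic ends. It closes with the linear case and with a system having $3^n$ control sets with nonempty interior.

\section{Tridiagonal control systems on $\R^n$ and control sets}

We consider the family of ODEs
\begin{equation}\tag{$\Sigma$}
\dot x_i=F_i(x_{i-1},x_i,x_{i+1}),\quad 1\le i\le n,\qquad x_0=u(t)\in\Omega:=[u^-,u^+],
\end{equation}
where $u^-<u^+$ and $F_n$ does not depend on its last argument. We abbreviate it as $\dot x=F(x,u)$. Throughout the paper, $F_i\in C^1(\R^3)$ and there are $c,L>0$ such that
\begin{equation}\tag{H}
\left|\frac{\partial F_i}{\partial x_j}\right|\le L,\qquad \frac{\partial F_i}{\partial x_{i-1}}\ge c,\qquad \frac{\partial F_i}{\partial x_{i+1}}\ge0 .
\end{equation}
The solution $\varphi(t,x,u)$ exists for all $t$ and all $u\in L^\infty$. A control is {\it admissible} if it takes values in $\Omega$, and {\it bang-bang} if it is piecewise constant with values in $\partial\Omega$. The orbits $\OC^+(x)$ and $\OC^-(x)$ consist of the points reached from $x$ by admissible controls in time $t\ge0$ and $t\le0$, respectively. We call $\pi(x):=x_n$ the {\it output} and write $\|\cdot\|$ for the $L^\infty$ norm. Inequalities between vectors are coordinatewise.

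\begin{definition}
A {\it control set} is a nonempty set $\CC\subset\R^n$ which is maximal with the following two properties:
\begin{enumerate}
\item from each $x\in\CC$, some admissible trajectory stays in $\CC$ for all $t\ge0$;
\item $\CC\subset\overline{\OC^+(x)}$ for each $x\in\CC$.
\end{enumerate}
\end{definition}

The relation $y\in\overline{\OC^+(x)}$ is transitive. Hence distinct control sets are disjoint, and every nonempty set with properties 1 and 2 lies in a control set.

Given $a\in\R$, put $p_n=a$ and solve $F_i(p_{i-1},p_i,p_{i+1})=0$ for $p_{i-1}$, successively for $i=n,\dots,1$. By (H) the solutions are unique and $C^1$ in $a$. The equilibria of the system, with their constant controls, are thus
$$p(a):=(p_1(a),\dots,p_n(a)),\qquad U(a):=p_0(a).$$
An {\it arc} is a connected component of $U^{-1}(\inner\Omega)$.

After an affine change of $u$, {\it we assume $\Omega=[-1,1]$ in all lemmas and proofs}, up to Theorem \ref{all}. Condition (H) is preserved by the symmetry $(x,u)\mapsto(-x,-u)$ and by the {\it time reversal} $x_i(t)\mapsto(-1)^ix_i(-t)$, $0\le i\le n$.

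By the mean value formula, the difference $v=(v_1,\dots,v_n)$ of two trajectories solves a linear system
\begin{equation}\tag{L}
\dot v_i=\alpha_i(t)v_{i-1}+\beta_i(t)v_i+\gamma_i(t)v_{i+1},\qquad \alpha_i\ge c,\quad\gamma_i\ge0,\quad\gamma_n=0,
\end{equation}
with measurable coefficients bounded by $L$. Its input $v_0$ is the difference of the controls. Linearizations along trajectories have the same form. We use three elementary properties of (L).

\begin{itemize}
\item {\it Compactness.} A sequence of coefficients has a weak$^*$ convergent subsequence, with limit in the same class. If the initial values converge and the inputs are bounded and converge in $L^1$, the solutions converge uniformly on compact intervals along this subsequence.
\item {\it Observability.} If $v_n\equiv0$ on an interval, then $v_{n-1},\dots,v_0$ vanish there, one after the other.
\item {\it Positivity.} If $v(s)\ge0$ and $v_0\ge0$ on $[s,t]$, $s<t$, then $v\ge0$ on $[s,t]$. If in addition $v_0\not\equiv0$ or $v_1(s)>0$, all coordinates of $v(t)$ are positive, because $\dot v_i\ge cv_{i-1}-Lv_i$.
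\end{itemize}

Let $S$ denote the number of sign changes of a finite sequence after its zeros are deleted. It is lower semicontinuous. For $\sigma\ne0$ and $v\in\R^n$ we write $S(\sigma,v)=S(\sigma,v_1,\dots,v_n)$.

\begin{lemma}\label{signs}
Let $v$ solve {\rm (L)} on $[s,t]$, $s<t$. In {\rm (a)--(c)}, assume that $\sigma v_0\ge0$ for some $\sigma\in\{\pm1\}$.
\begin{itemize}
\item[(a)] $S(\sigma,v(t))\le S(\sigma,v(s))$.
\item[(b)] If $v(t)=0$ and $v_0\not\equiv0$, then $S(\sigma,v(s))=n$.
\item[(c)] If $v_n(t)=0$ and $v(s)\ne0$, the inequality in {\rm (a)} is strict.
\item[(d)] Let $[s,t]$ be divided into $m+1$ consecutive intervals with signs $\sigma_0,\dots,\sigma_m$, such that $\sigma_jv_0\ge0$ on the $j$-th one. Then $S(\sigma_m,v(t))\le S(\sigma_0,v(s))+m$. If $v(t)=0$ and $v_0\not\equiv0$, then $S(\sigma_0,v(s))+m\ge n$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The vector $(\sigma,v)$ solves a homogeneous tridiagonal system with nonnegative off-diagonal entries, in which $\alpha_1$ is replaced by $\alpha_1|v_0|$. Approximate the coefficients by step functions and apply the Lie product formula. The evolution is then a limit of compositions of maps which multiply one coordinate by a positive number, or add to it a nonnegative multiple of a neighbor. None of these maps increases $S$, and $S$ is lower semicontinuous.

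(b) Positivity in reversed time gives $(-1)^i\sigma v_i(s)>0$ for $1\le i\le n$.

(c) If $v(t)=0$, then $v_0\not\equiv0$ and (b) applies. Otherwise let $j<n$ be the last index with $v_j(t)\ne0$. On a short interval $[t',t]$ the nonzero entries of $v(t)$ keep their signs. Apply (b) to $(v_{j+1},\dots,v_n)$, with input $v_j$. It gives $S(\sigma,v(t'))\ge S(\sigma,v(t))+n-j$.

(d) Changing $\sigma$ alters $S(\sigma,v)$ by at most one, so (a) gives the first claim. For the second, apply (b) on the last interval where $v_0\not\equiv0$; the solution vanishes at its right end.
\end{proof}

\begin{lemma}\label{output}
There is $C>0$ such that every solution of {\rm (L)} on an interval of length one satisfies $\|v\|\le C(\|v_n\|+\|v_0\|)$. If $v_0$ is constant, then
\begin{equation}\label{obs}
|v_0|+\|v\|\le C\|v_n\|.
\end{equation}
Moreover, a forward or backward half-trajectory of $\Sigma$ with constant control $\kappa$ and bounded output converges to some $p(b)$ with $U(b)=\kappa$.
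\end{lemma}

\begin{proof}
If one of the estimates failed, normalization and compactness would give a nontrivial solution with $v_n\equiv0$, against observability. For a constant control, $\dot x$ solves (L) with zero input. By Lemma \ref{signs}(c), either $\dot x\equiv0$ or $\dot x_n$ has finitely many zeros. So the output has a limit $b$, and we apply \eqref{obs} to $x-p(b)$.
\end{proof}

In particular, trajectories of duration at least one with uniformly bounded outputs and controls are uniformly bounded.

Let $\BC_T$ be the set of real step functions on $[0,T]$ with constant modulus and at most $n-1$ jumps, with the $L^1$ topology. The modulus is arbitrary and may be zero. Closed bounded subsets of $\BC_T$ are compact.

\begin{proposition}\label{markov}
For $T>0$, $x\in\R^n$ and $\bar u\in L^\infty$, put $\Phi(w)=\varphi(T,x,\bar u+w)$. Then $\Phi:\BC_T\to\R^n$ is a homeomorphism, and
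\begin{equation}\label{cost}
\|w\|\le C_T|\Phi(w)-\Phi(0)|,\qquad w\in\BC_T,
\end{equation}
where $C_T$ depends only on $T,n,c,L$. If $w\in\BC_T$, $w'\in L^\infty\setminus\{w\}$ and $\Phi(w')=\Phi(w)$, then $\|w'\|>\|w\|$. The same statements hold for the systems {\rm (L)}.
\end{proposition}

\begin{proof}
Suppose that $\Phi(w')=\Phi(w)$ and $\|w'\|\le\|w\|$. Then $w-w'$ has weakly the sign of $w$, and the difference of the trajectories vanishes at $0$ and at $T$. Lemma \ref{signs}(d) gives $w'=w$. This proves minimality and injectivity.

If \eqref{cost} failed, division by $\|w\|$ and compactness would give a solution of (L) with $v(0)=v(T)=0$ and $0\ne v_0\in\BC_T$, again contradicting Lemma \ref{signs}(d). Thus $\Phi$ is continuous, injective and proper.

For the chain of integrators, $\Phi$ is onto. Indeed, by $L^1$--$L^\infty$ duality, a function of least norm with $n$ prescribed moments is a multiple of the sign of a polynomial of degree less than $n$. Hence $\BC_T$ is homeomorphic to $\R^n$. In the general case the image of $\Phi$ is therefore open, by invariance of domain, and it is closed by properness.
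\end{proof}

We call a point $x$ {\it inner} if $\varphi(T,x,u)=x$ for some $T>0$ and some $u$ with $\|u\|<1$.

\begin{corollary}\label{local}
\begin{itemize}
\item[(a)] If $\varphi(T,x,u)=y$ with $T>0$ and $\|u\|<1$, every point near $x$ can be steered to every point near $y$, in time $T$, by a control of norm less than one.
\item[(b)] Every point of $\OC^\pm(x)$ is attained by a bang-bang control with at most $n-1$ switches.
\item[(c)] $\inner\overline{\OC^\pm(x)}\subset\OC^\pm(x)$.
\item[(d)] If $x$ is inner, the orbits $\OC^\pm(x)$ are open, and $\overline{\OC^+(x)}\cap\OC^-(x)$ is a control set with interior $\OC^+(x)\cap\OC^-(x)$.
\end{itemize}
\end{corollary}

\begin{proof}
Item (a) follows from \eqref{cost}. In (b) and (c), time reversal reduces us to $\OC^+$.

(b) Let $y\in\OC^+(x)\setminus\{x\}$, and let $T>0$ be the infimum of the transfer times. By Proposition \ref{markov} and a passage to the limit, some $w\in\BC_T$ with $\|w\|\le1$ steers $x$ to $y$. If $\|w\|<1$, then by (a) we could reach $\varphi(T/2+\varepsilon,x,w)$ in time $T/2$, and $y$ in time $T-\varepsilon$. So $\|w\|=1$.

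(c) If $y\in\inner\overline{\OC^+(x)}$, then $\varphi(-\varepsilon,y,0)\in\overline{\OC^+(x)}$ for small $\varepsilon>0$. All points near this one can be steered to $y$.

(d) By (a), both orbits are neighborhoods of $x$, and hence they are open. A point of $\overline{\OC^+(x)}\cap\OC^-(x)$ can be steered to $x$ inside this set, and can then follow a closed trajectory. This gives properties 1 and 2. Maximality holds because $x\in\overline{\OC^+(y)}$ implies $y\in\OC^-(x)$. The interior is given by (c).
\end{proof}

\section{Controllability and the control sets of $\Sigma$}

We first establish what holds under (H) alone. We then assume hyperbolicity at the ends of the arcs and obtain an explicit description.

\subsection{The case of arbitrary arcs}

\subsubsection{The control sets with nonempty interior}

Call $b\in\R$ a {\it barrier} if $|U(b)|\ge1$, and in that case put
$$N_b(x):=S\bigl(-U(b),\,x-p(b)\bigr).$$
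For admissible $u$, the difference $u-U(b)$ has weakly the sign of $-U(b)$. Lemma \ref{signs}(a) and lower semicontinuity give
\begin{equation}\label{lyap}
y\in\overline{\OC^+(x)}\quad\Longrightarrow\quad N_b(y)\le N_b(x).
\end{equation}

\begin{lemma}\label{slab}
If the output is constant on a control set $\CC$, then $\CC=\{p(b)\}$ with $U(b)\in\partial\Omega$. Otherwise $\pi(\CC)\subset\overline I$ for some arc $I$.
\end{lemma}

\begin{proof}
Suppose that $\pi(\CC)=\{b\}$. By observability, a trajectory which stays in $\CC$ equals $p(b)$ and has control $U(b)$. So $\CC=\{p(b)\}$ and $U(b)\in\Omega$. The point $p(b)$ is not inner, by Corollary \ref{local}(d), and hence $U(b)\in\partial\Omega$.

By \eqref{lyap}, each $N_b$ is constant on $\CC$. For $x_n\ne b$, the parity of $N_b(x)$ determines the sign of $x_n-b$. Thus no barrier lies strictly between two points of $\pi(\CC)$, which proves the second claim.
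\end{proof}

The next lemma is the reason why no control set with nonempty interior can avoid the equilibria.

\begin{lemma}\label{contract}
Let $\varphi(T,x,u)=x$ with $T>0$, and put $a=x_n$. There is a continuous path $\lambda\in[0,1]\mapsto(x^\lambda,\kappa^\lambda)$, from $(p(a),U(a))$ to $(x,0)$, such that
$$\pi(x^\lambda)=a\qquad\mbox{and}\qquad\varphi(T,x^\lambda,\kappa^\lambda+\lambda u)=x^\lambda .$$
If $u$ is not constant and $\lambda<1$, then $\operatorname{ess\,inf}u<\kappa^\lambda/(1-\lambda)<\operatorname{ess\,sup}u$.
\end{lemma}

\begin{proof}
Items (c) and (b) of Lemma \ref{signs}, in this order, show the following.

\smallskip
$(*)$ If a solution of (L) has $v(0)=v(T)$ and $v_n(0)=0$, and $v_0$ does not change sign, then $v\equiv0$ and $v_0\equiv0$.
\smallskip

Consider the continuous map
$$\Psi:\pi^{-1}(a)\times\R\times\R\to\R^n\times\R,\qquad \Psi(y,\kappa,\lambda)=\bigl(\varphi(T,y,\kappa+\lambda u)-y,\ \lambda\bigr).$$
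If two triples have the same image, the difference of their trajectories has constant input and satisfies the assumptions of $(*)$. So $\Psi$ is injective.

Suppose that $(y,\kappa)\to\infty$ along a sequence on which $\Psi$ is bounded. Subtract $p(a)$ from the trajectories and divide by $|y-p(a)|+|\kappa-U(a)|$. A limit solves (L) with constant input and satisfies $v(0)=v(T)$, $v_n(0)=0$ and $|v(0)|+|v_0|=1$, against $(*)$. So $\Psi$ is proper. By invariance of domain, it is a homeomorphism.

Define $(x^\lambda,\kappa^\lambda,\lambda)=\Psi^{-1}(0,\lambda)$. This path has the stated end points. The difference of the closed trajectories with parameters $\lambda$ and $1$ has input $\kappa^\lambda-(1-\lambda)u$. If this input is not zero, it takes both signs by $(*)$.
\end{proof}

\begin{theorem}\label{bijection}
Let $\Sigma$ satisfy {\rm (H)}.
\begin{itemize}
\item[(a)] For each arc $I$, the set
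$$\CC_I:=\overline{\OC^+(p(a))}\cap\OC^-(p(a)),\qquad a\in I,$$
is a control set which does not depend on $a$, and $\pi(\inner\CC_I)=I$.
\item[(b)] The map $I\mapsto\CC_I$ is a bijection from the arcs onto the control sets with nonempty interior.
\item[(c)] If there is no arc, the control sets are exactly the singletons $\{p(b)\}$ with $U(b)\in\partial\Omega$.
\end{itemize}
\end{theorem}

\begin{proof}
The interiors of the control sets are disjoint open sets. Hence a connected set covered by them lies in one of them.

(a) The points of $p(I)$ are inner. By Corollary \ref{local}(d) and the previous observation, they are interior to one control set $\CC_I$. By Lemma \ref{slab}, the open set $\pi(\inner\CC_I)$ lies between $I$ and $\overline I$, so it equals $I$.

(b) Injectivity follows from (a). Let $\CC$ be a control set, $x\in\inner\CC$ and $a=x_n$. For small $\varepsilon>0$ we have $y:=\varphi(\varepsilon,x,0)\in\CC$, and $x\in\OC^+(y)$ by Corollary \ref{local}(c). So $x$ lies on a closed trajectory whose admissible control $u$ vanishes on $[0,\varepsilon]$.

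If $u\equiv0$, then $(*)$ gives $x=p(a)$ and $U(a)=0$, and we are done. Otherwise take the path of Lemma \ref{contract}. For $\lambda<1$,
$$\|\kappa^\lambda+\lambda u\|\le|\kappa^\lambda|+\lambda<1 .$$
Thus $a$ belongs to an arc $I$, and $x^\lambda$ is inner for $\lambda<1$. The path joins $p(a)$ to $x$ and is covered by interiors of control sets. Therefore $\CC=\CC_I$.

(c) This follows from Lemma \ref{slab}, since every equilibrium with admissible control lies in a control set.
\end{proof}

\begin{theorem}\label{cell}
Let $\Sigma$ satisfy {\rm (H)}, let $I$ be an arc and $a\in I$. Then $\inner\CC_I$ consists of the points which can be reached from $p(a)$, and steered to $p(a)$, by bang-bang controls with at most $n-1$ switches each. It is diffeomorphic to $\R^n$.
\end{theorem}

\begin{proof}
The first claim is Corollary \ref{local}(b),(d). For the second, we use the Brown--Stallings theorem \cite{Milnor}: a paracompact smooth manifold is diffeomorphic to $\R^n$ if each compact subset lies in an open subset diffeomorphic to $\R^n$.

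Reparametrize $u$ by an increasing diffeomorphism which is the identity outside $(-1,1)$, so that $U(a)=0$. This preserves (H) and the orbits. Write $p=p(a)$ and fix $T>0$. For $x\in\R^n$, let $\omega_x$ be the concatenation of the element of $\BC_T$ which steers $p$ to $x$ with the one which steers $x$ to $p$. By Proposition \ref{markov} and time reversal, $\omega_x\in L^1(0,2T)$ is continuous in $x$, and
$$V(x):=\|\omega_x\|$$
is continuous, proper and zero only at $p$.

The open sets $W_T:=\{V<1\}$ lie in $\inner\CC_I$. They increase with $T$ and exhaust $\inner\CC_I$. To see this, prolong a control by resting at $p$. Unless it is zero, the prolonged control does not have constant modulus, so the corresponding element of $\BC_T$ has strictly smaller norm.

We construct a vector field along which $V$ decreases. Let $x\ne p$, and linearize $\Sigma$ along the closed trajectory of $\omega_x$. For $h\in L^\infty(0,2T)$, let $v^+$ and $v^-$ be the solutions with input $h-\omega_x$ and with $v^+(0)=0$, $v^-(2T)=0$. The convex sets
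$$K^\pm_x:=\{v^\pm(T);\ \|h\|<V(x)\}$$
have three properties.

\begin{enumerate}
\item {\it They intersect.} The only element of $\BC_{2T}$ which steers $p$ to $p$ is $0$, so $\omega_x\notin\BC_{2T}$. Proposition \ref{markov}, applied to the linearization, gives $h\in\BC_{2T}$ with the same response at time $2T$ as $\omega_x$ and with $\|h\|<V(x)$. For this $h$ we have $v^+=v^-$.

\item {\it If $\xi\in K_x^\pm$, then $\xi\in K_y^\pm$ for $y$ near $x$.} For fixed $h$, the vector $v^\pm(T)$ is continuous in $y$. The small error is removed by \eqref{cost}.

\item {\it If $\xi\in K_x^+\cap K_x^-$, there is $\delta>0$ with $V(x+s\xi+o(s))\le V(x)-\delta s$ for small $s>0$.} Take $h$ with $\|h\|<V(x)$ and $v^+(T)=\xi$. The control $(1-s)\omega_x+sh$ has norm at most $V(x)-s(V(x)-\|h\|)$, and it steers $p$ to $x+s\xi+o(s)$ in time $T$. By \eqref{cost}, correcting the error costs $o(s)$. The way back to $p$ is treated likewise.
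\end{enumerate}

By 1 and 2, a partition of unity gives a smooth vector field $X$ on $\R^n\setminus\{p\}$ with $X(x)\in K_x^+\cap K_x^-$. By 3, $V$ strictly decreases along its orbits.

A compact set $K\subset\inner\CC_I$ lies in $\{V\le r\}$ for some $T$ and some $r\in(0,1)$. Take an open ball $B\subset W_T$ around $p$, and $r_0\in(0,r)$ with $\{V\le r_0\}\subset B$. Multiply $X$ by a nonnegative smooth function with compact support in $W_T\setminus\{p\}$ which equals one on $\{r_0\le V\le r\}$. The resulting flow $\psi_s$ preserves $W_T$ and does not increase $V$. By compactness, $\psi_1$ lowers $V$ by a fixed amount on $\{r_0\le V\le r\}$. Hence $K\subset\psi_{-s}(B)\subset\inner\CC_I$ for large $s$, as required.
\end{proof}

\subsubsection{The order between the control sets}

Let $(v_0,\dots,v_n)$ be a constant solution of a system (L) with constant coefficients, and let $v_0\ne0$. Then $v_n\ne0$. If $v_i=0$, then $v_{i-1}\ne0$, because two consecutive zeros would propagate down to $v_0$. The $i$-th equation then gives $v_{i-1}v_{i+1}<0$. So {\it $S$ is constant near such a vector}. In particular,
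$$z(a,b):=S\bigl(U(a)-U(b),\,p(a)-p(b)\bigr)$$
is symmetric and locally constant on $\{U(a)\ne U(b)\}$. If $a$ lies in an arc $I$ and $b$ is a barrier, then $N_b\equiv z(a,b)$ on $\CC_I$.

\begin{theorem}\label{order}
Let $\Sigma$ satisfy {\rm (H)}, let $I\ne I'$ be arcs, and take $a\in I$ and $a'\in I'$. There is an admissible trajectory from $\CC_I$ to $\CC_{I'}$ if and only if
$$z(a',b)<z(a,b)\qquad\mbox{for every $b$ between $a$ and $a'$ with }U(b)\in\partial\Omega .$$
\end{theorem}

\begin{proof}
Necessity follows from \eqref{lyap}, since the two numbers have different parities.

Conversely, suppose that $p(a')\notin\OC^+(p(a))$. For $T>0$, let $u^T\in\BC_T$ steer $p(a)$ to $p(a')$, with trajectory $x^T$. Then $\|u^T\|>1$, so $u^T-U(a)$ and $u^T-U(a')$ both have the sign $\sigma(t)$ of $u^T(t)$. Let $t\in(0,T)$ be a time without a switch, preceded by $m$ switches. At most $n-1-m$ switches follow it. The two parts of Lemma \ref{signs}(d), on $[0,t]$ and on $[t,T]$, give
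\begin{equation}\label{key}
S\bigl(\sigma(t),x^T(t)-p(a)\bigr)\le m<S\bigl(\sigma(t),x^T(t)-p(a')\bigr).
\end{equation}

We claim that the output of $x^T$ is monotone. Between switches, $w=\dot x^T$ solves (L) with zero input. At a switch, only $w_1$ jumps, in the direction of the new sign. So $S(\sigma,w)$ can increase only at switches, and by at most one each time. At both ends of $[0,T]$, the vector $w$ is a positive multiple of $\sigma\mathbf e_1$, where $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis. Thus $S(\sigma,w)=0$ initially, while positivity in reversed time gives $S(\sigma,w)=n-1$ just before $T$. Consequently $S(\sigma,w)$ rises at each switch and never drops on $(0,T)$. In particular $w\ne0$, and Lemma \ref{signs}(c) gives $w_n\ne0$ on $(0,T)$.

For $T>n$ there is therefore an open interval of length one, free of switches, on which the output varies by at most $|a-a'|/(T-n)$. Along a sequence $T\to+\infty$, the output on these intervals converges to some $b$ between $a$ and $a'$. By \eqref{obs}, the state converges to $p(b)$ and the control to $U(b)$. Hence $b$ is a barrier, and \eqref{key} becomes $z(a,b)<z(a',b)$.

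Both numbers are constant on the component of $\{|U|\ge1\}$ containing $b$. An end point of this component violates the condition of the theorem.
\end{proof}

\subsection{The case of bounded arcs with hyperbolic ends}

For $b\in\R$ put $A(b):=D_xF(p(b),U(b))$. We denote its entries as in (L).

\begin{lemma}\label{index}
The eigenvalues of $A(b)$ are real, and they are all nonzero if and only if $U'(b)\ne0$. In that case the number $k(b)$ of positive eigenvalues equals $z(a,b)$ for all $a\ne b$ close to $b$.
\end{lemma}

\begin{proof}
The principal minors and the characteristic polynomial of $A(b)$ are those of the symmetric tridiagonal matrix with the same diagonal and with off-diagonal entries $\sqrt{\gamma_i\alpha_{i+1}}$. Let $D_j$ be the minor of $-A(b)$ formed by its last $n-j$ rows and columns, with $D_n=1$. The recursion $D_{i-1}=-\beta_iD_i-\gamma_i\alpha_{i+1}D_{i+1}$ shows that $p_j'(b)=D_j/(\alpha_{j+1}\cdots\alpha_n)$. This proves the first sentence.

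If $U'(b)\ne0$, then $S$ is constant near $(U'(b),p'(b))$. So $z(a,b)=S(D_0,\dots,D_n)$ for $a$ near $b$. This number is $k(b)$ by Jacobi's signature rule, applied after a small change of the diagonal if some minor vanishes.
\end{proof}

Let $M(t)$ be the matrix of a system (L) on $\R$. Suppose that $M(t)\to A(b)$ as $t\to\pm\infty$, with $U'(b)\ne0$, and put $k=k(b)$. Let $E^u(t)$ and $E^s(t)$ be the values at $t$ of the solutions of $\dot v=M(t)v$ which tend to zero at $-\infty$ and at $+\infty$, respectively. We recall some standard facts on exponential dichotomies \cite{Coppel}.

These spaces have dimensions $k$ and $n-k$. As $t\to-\infty$, $E^u(t)$ tends to the unstable space of $A(b)$. The image of that space under the evolution from time $s$ to time $t$ tends to $E^u(t)$ as $s\to-\infty$. Finally, if $E^u(t)\cap E^s(t)=\{0\}$, the operator $v\mapsto\dot v-Mv$ is invertible from $W^{1,\infty}(\R)$ to $L^\infty(\R)$.

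\begin{lemma}\label{dichotomy}
In this situation $E^u(t)\oplus E^s(t)=\R^n$, and $S(\pm1,v)\le k$ for every $v\in E^u(t)$.
\end{lemma}

\begin{proof}
We may assume $0<k<n$. A tridiagonal matrix with nonnegative off-diagonal entries induces on $\bigwedge^k\R^n$ a linear system with nonnegative off-diagonal entries. For $A(b)$, the largest eigenvalue of the induced matrix is simple, and its eigenvector is the Pl\"ucker vector $\xi_\infty$ of the unstable space. By the Perron--Frobenius theorem we can take $\xi_\infty\ge0$.

The transpose gives in the same way a Pl\"ucker vector $\eta_\infty\ge0$ for the orthogonal complement of the stable space. Since $\langle\xi_\infty,\eta_\infty\rangle\ne0$, some coordinate $J$ is positive in both.

By the facts just recalled, $E^u(t)$ has a Pl\"ucker vector $\xi(t)\ge0$ which solves the induced system, with $\xi_J(t)>0$ near $-\infty$. As $\dot\xi_J\ge-kL\xi_J$, we get $\xi_J(t)>0$ for all $t$. The same argument for the transpose of $M(-t)$ gives a Pl\"ucker vector $\eta(t)\ge0$ of $E^s(t)^\perp$ with $\eta_J(t)>0$. So $\langle\xi(t),\eta(t)\rangle>0$, which is the first claim.

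The second follows from a theorem of Gantmacher and Krein \cite[Chapter V]{GK}: the vectors of a $k$-dimensional subspace with nonnegative Pl\"ucker coordinates have at most $k-1$ sign changes.
\end{proof}

\subsubsection{The arcs which cross the control range}

Write $\varphi^u_t$ for the flow of a constant control $u$. The following result makes no assumption on the equilibria inside the arc, where $U$ may have any number of critical points.

\begin{theorem}\label{param}
Let $\Sigma$ satisfy {\rm (H)}, and let $I$ be a bounded arc with end points $b,b'$ such that $U(b)\ne U(b')$ and $U'(b)\ne0$. Put $k=k(b)$, and let $W^u$, $W^s$ be the unstable and stable manifolds of $p(b)$ for the control $U(b)$. Put $u_j=U(b')$ for odd $j$ and $u_j=U(b)$ for even $j$.

Then, for all $s\in(0,+\infty)^{n-k}$ and $t\in(0,+\infty)^k$, the manifolds
$$\varphi^{u_{n-k}}_{s_{n-k}}\circ\cdots\circ\varphi^{u_1}_{s_1}(W^u)\qquad\mbox{and}\qquad\varphi^{u_k}_{-t_k}\circ\cdots\circ\varphi^{u_1}_{-t_1}(W^s)$$
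meet in exactly one point $f(s,t)$, and
$$f:(0,+\infty)^n\to\inner\CC_I$$
is a $C^1$ diffeomorphism.
\end{theorem}

\begin{proof}
By symmetry we can assume $U(b)=-1$. Write $p=p(b)$. An {\it excursion} is an admissible trajectory on $\R$ which tends to $p$ at both ends and whose control equals $-1$ outside a compact interval.

The intersection points in the statement are the values at time $0$ of the excursions of one bang-bang control $\omega_{s,t}$. This control has $n-k$ switches at negative times, determined by $s$, and $k$ switches at positive times, determined by $t$.

\medskip
{\it Step 1: each admissible $u$ which equals $-1$ outside a compact interval has exactly one excursion, and it lies in $\overline{\CC_I}$.}

The difference of two excursions with the same control lies in $E^u\cap E^s$ for a system as in Lemma \ref{dichotomy}. So it vanishes.

Given an excursion, apply Lemma \ref{dichotomy} to the linearization along it. By the implicit function theorem in $W^{1,\infty}(\R)$, each control $\tilde u$ uniformly close to $u$ has a trajectory uniformly close to the excursion. Suppose that $\tilde u$ equals a constant $U(a)$ outside a compact interval, with $a$ near $b$. For large positive and negative times, this trajectory remains near the hyperbolic equilibrium $p(a)$. Hence it tends to $p(a)$ at both ends.

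For $\tilde u=(1-\varepsilon)u$ we have $a\in I$, and the trajectory lies in $\OC^+(p(a))\cap\OC^-(p(a))$. Letting $\varepsilon\to0$, we see that the excursion lies in $\overline{\CC_I}$.

Consider now the set of $\lambda\in[0,1]$ for which $-1+\lambda(u+1)$ has an excursion. It contains $0$, and it is open by the argument above with $a=b$. It is also closed. Indeed, excursions have output in $\overline I$, so they are uniformly bounded and we can take locally uniform limits. By Lemma \ref{output}, a limit tends at each end to an equilibrium with control $-1$ and output in $\overline I$. Since $U(b')=1$, the only such equilibrium is $p$. Thus the set contains $\lambda=1$.

\medskip
{\it Step 2: $f$ is injective.}

Suppose that $f(s,t)=f(\tilde s,\tilde t)$. By time reversal it suffices to prove $s=\tilde s$, and we can assume $k<n$. The difference $v$ of the two excursions vanishes at $0$. Say the first switch $\tau$ of $\omega_{s,t}$ is not later than that of $\omega_{\tilde s,\tilde t}$. Then $v(\tau)\in E^u(\tau)$, so $S(\pm1,v(\tau))\le k$.

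On $(\tau,0)$ the input $v_0$ has weakly the sign of $\omega_{s,t}$, which switches $n-k-1$ times there. Lemma \ref{signs}(d) forces $v_0\equiv0$ on this interval. Hence $s=\tilde s$.

\medskip
{\it Step 3: $f$ is a local $C^1$ diffeomorphism.}

The tangent spaces of the two manifolds at $f(s,t)$ are $E^u(0)$ and $E^s(0)$ for the linearization along the excursion. They are transversal, so $f$ is $C^1$.

A vector $(\delta s,\delta t)\in\ker Df$ gives a variation $v$ on $(-\infty,0]$ with $v(0)=0$, which lies in $E^u$ before the first switch. Between switches it solves (L) with zero input. At each switch, $v_1$ jumps by a nonzero multiple of the variation of the switching time.

If $\delta s\ne0$, let $\sigma_1,\dots,\sigma_m$ be the signs of the nonzero jumps, where $1\le m\le n-k$. A jump of sign $\sigma$ does not increase $S(\sigma,v)$. Hence $S(\sigma_m,v)\le k+m-1<n$ shortly before the last jump. But $v=0$ after that jump, so its left limit there is a negative multiple of $\sigma_m\mathbf e_1$. Positivity in reversed time gives $S(\sigma_m,v)=n$ shortly before it, a contradiction. So $\delta s=0$, and $\delta t=0$ by time reversal.

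\medskip
{\it Step 4: the image of $f$ is $\inner\CC_I$.}

The image is open and lies in $\overline{\CC_I}$. By Corollary \ref{local}(c),(d) it lies in $\inner\CC_I$, which is connected. It remains to show that the image is closed in $\inner\CC_I$.

Otherwise $f(s^j,t^j)\to x\in\inner\CC_I$ for a sequence in which some coordinate tends to $0$ or to $+\infty$. By time reversal, let it be a coordinate of $s^j$. Then two negative switching times merge, or one tends to $0$ or to $-\infty$. So a subsequence of the excursions converges on $(-\infty,0]$ to a trajectory $x(\cdot)$ which ends at $x$, has output in $\overline I$, and has a bang-bang control $\omega$ with at most $n-k-1$ switches. By Lemma \ref{output}, it tends to $p(b)$ or $p(b')$ at $-\infty$.

Fix $a\in I$. Since $z$ is locally constant and $U(b)\ne U(b')$, Lemma \ref{index} gives
$$z(a,b')=z(b,b')=z(a,b)=k .$$
As $x\in\OC^+(p(a))$, some admissible trajectory $\tilde x(\cdot)$ on $(-\infty,0]$ rests at $p(a)$ near $-\infty$ and ends at $x$. The input of $v=x(\cdot)-\tilde x(\cdot)$ has weakly the sign of $\omega$ and is nonzero near $-\infty$. Moreover $v(0)=0$, and $S(\omega(\tau),v(\tau))=k$ for very negative $\tau$. Lemma \ref{signs}(d) gives $k+(n-k-1)\ge n$, a contradiction.
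\end{proof}

\subsubsection{The control sets with empty interior}

\begin{theorem}\label{all}
Let $\Sigma$ satisfy {\rm (H)}. Assume that every arc is bounded and that $u^-$ and $u^+$ are regular values of $U$. Then the control sets of $\Sigma$ are exactly:
\begin{itemize}
\item[(a)] the sets $\CC_I$, one for each arc $I$;
\item[(b)] the singletons $\{p(b)\}$ with $U(b)\in\partial\Omega$ and $k(b)\ge1$.
\end{itemize}
If $b$ is an end point of an arc $I$ and $k(b)=0$, then $p(b)\in\CC_I$.
\end{theorem}

\begin{proof}
By regularity, each $b$ with $U(b)\in\partial\Omega$ is an end point of exactly one arc. Let $\CC$ be a control set with empty interior. By Lemma \ref{slab}, $\pi(\CC)\subset\overline I$ for some arc $I$.

\medskip
{\it Step 1: some trajectory in $\CC$ converges to an end of the arc.}

Let $w(t)=\varphi(t,x,u)$ stay in $\CC$ for $t\ge0$. Suppose that on some $[0,T]$ the control is not bang-bang with at most $n-1$ switches. By Proposition \ref{markov} and Corollary \ref{local}(a), all points near $x$ can be steered to $w(T)$ by controls of norm less than one. Since $x\in\overline{\OC^+(w(T))}$, the point $w(T)$ lies on a closed admissible trajectory whose control is not bang-bang. By Proposition \ref{markov} it is inner, which is impossible.

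So $u$ is eventually constant, and by symmetry we can assume that it is eventually $-1$. By Lemma \ref{output}, $w(t)\to p:=p(b)$, where $b$ is an end point of $I$ and $U(b)=-1$.

\medskip
{\it Step 2: $k(b)\ge1$.}

Suppose that $k(b)=0$. For $a\in I$ near $b$ and $t$ large, $y:=w(t)$ is attracted to $p(a)$ under the control $U(a)$. Hence $y\in\OC^-(p(a))$. We show that $y\in\overline{\OC^+(p(a))}$, which gives the contradiction $\CC=\CC_I$.

Since $y\in\overline{\OC^+(w(t+1))}$, admissible trajectories of duration at least one lead from $y$ to points arbitrarily near $y$. Correct them on the last unit of time by \eqref{cost}. This shows that $y$ is inner for the control range $[-1-\varepsilon,1+\varepsilon]$, for every $\varepsilon>0$.

Let $I_\varepsilon\supset\overline I$ be the corresponding arc. By regularity, $I_\varepsilon$ shrinks to $\overline I$ as $\varepsilon\to0$. By Theorems \ref{bijection} and \ref{cell} for the larger range, $y$ is reached from $p(a)$ by a control with values $\pm(1+\varepsilon)$ and at most $n-1$ switches, with output in $I_\varepsilon$.

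If the durations are bounded along a sequence $\varepsilon\to0$, then $y\in\OC^+(p(a))$. Otherwise a limit is a bang-bang trajectory on $(-\infty,0]$ which ends at $y$, has finitely many switches and has output in $\overline I$. By Lemma \ref{output}, it comes from the local unstable manifold of $p(b'')$, for an end point $b''$ of $I$. This manifold is the limit of the local unstable manifolds of $p(a')$, for the controls $U(a')$, as $a'\in I$ tends to $b''$. The latter lie in $\OC^+(p(a))$, because this set is open, positively invariant and contains $p(a')$. So $y\in\overline{\OC^+(p(a))}$.

\medskip
{\it Step 3: $\CC=\{p\}$.}

For large $t$, positivity shows that every admissible trajectory from $w(t)$ lies above $w(t+\cdot)$. Letting $t\to+\infty$, we obtain $y\ge p$ for all $y\in\CC$.

The matrix $A(b)$ is block lower triangular with irreducible diagonal blocks, separated at the indices where $\gamma_i=0$. Take the last block which has a positive eigenvalue. Let $m$ be its last index, and let $r\ge0$ be its Perron vector, extended by zeros. For small $\delta>0$ we have $F(p+\delta r,-1)\ge0$: inside the block by linearization, and outside it by (H). By positivity, the closed set
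$$K_\delta:=\{y;\ y\ge p+\delta r\}$$
is positively invariant. Since $p\in\overline\CC\setminus K_\delta$, it follows that $\CC\cap K_\delta=\emptyset$.

Let $y\in\CC$. Take admissible trajectories $x^j$ on $[0,T_j]$ with $x^j(0)=w(j)$ and $x^j(T_j)\to y$. They lie above $p$. We claim that $\|x^j_m-p_m\|\to0$.

If not, then along a subsequence $x^j(t_j)\ge p+\eta\mathbf e_m$ for some $t_j\in[0,T_j]$ and a small fixed $\eta>0$. The couplings inside the block are positive near $p$, so $\varphi(1,p+\eta\mathbf e_m,-1)\in K_\delta$ for a small $\delta>0$. Prolong $x^j$ by a control which keeps $y$ in $\CC$. By comparison and invariance, $x^j(T_j+1)\in K_\delta$. The limit of these points lies in $\CC\cap K_\delta$, a contradiction.

If $m<n$, the coordinates $x_{m+1},\dots,x_n$ form a system with input $x_m$, whose linearization at $p$ has only negative eigenvalues. Along $x^j$, its initial values and its inputs converge uniformly to the equilibrium values. In all cases, therefore, $\|x^j_n-b\|\to0$, and so $y_n=b$. Lemma \ref{slab} gives $\CC=\{p\}$.

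\medskip
We have shown that every control set appears in (a) or (b). Conversely, let $b$ be an end point of $I$. The control set containing $p(b)$ is either $\CC_I$ or $\{p(b)\}$, and the second option requires $k(b)\ge1$. If $k(b)\ge1$, the first option is excluded, because $N_b(p(b))=0$ while $N_b\equiv k(b)$ on $\CC_I$ by Lemma \ref{index}.
\end{proof}

We end by specializing to linear systems, with an arbitrary interval $\Omega=[u^-,u^+]$.

\begin{corollary}
Let $\dot x=Ax+u\eta$, $u\in\Omega$, be a system on $\R^n$ such that $(A,\eta)$ is controllable and $A$ has only real eigenvalues.
\begin{itemize}
\item[(a)] If $\det A\ne0$, there is exactly one control set with nonempty interior, and Theorem \ref{param} parametrizes its interior. If $A$ has a positive eigenvalue, the other control sets are the two singletons $\{-u^\pm A^{-1}\eta\}$. Otherwise there are no others.
\item[(b)] If $\det A=0$ and $0\in\inner\Omega$, there is exactly one control set with nonempty interior. If $\det A=0$ and $0\in\partial\Omega$, the control sets are the points of $\ker A$. If $\det A=0$ and $0\notin\Omega$, there are none.
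\end{itemize}
\end{corollary}

\begin{proof}
Controllable one-input pairs with the same characteristic polynomial are similar. So we can assume that $\dot x_i=x_{i-1}+\lambda_ix_i$, and then $U(a)=(-1)^n(\det A)\,a$. Now apply Theorems \ref{bijection}, \ref{param} and \ref{all}.
\end{proof}

The two singletons also occur for a planar saddle. The uniqueness stated for that case in \cite{ADR} should thus be read as uniqueness among control sets with nonempty interior.

\begin{example}
Let $g(x)=4x^3-3x$ on $[-1,1]$, extended to a $C^1$ function which is affine on each side of this interval. Consider $\dot x_i=x_{i-1}-g(x_i)$. Here $U$ is the $n$-th iterate of $g$, so $U(\cos\theta)=\cos(3^n\theta)$, and $k(b)$ counts the indices $i\ge1$ with $|p_i(b)|<1/2$.

For every $\Omega\subset(-1,1)$ there are exactly $3^n$ control sets with nonempty interior, all covered by Theorem \ref{param}. Of these, $\binom nk2^{n-k}$ have index $k$. The other control sets are $2(3^n-2^n)$ points. If $u^-<-1$ and $u^+>1$, there is only one control set.
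\end{example}

\begin{remark}
The global bounds in (H) are no restriction inside a positively invariant compact box $Q$. Suppose that the $F_i$ are $C^1$, with $\partial F_i/\partial x_{i-1}>0$ and $\partial F_i/\partial x_{i+1}\ge0$, near $\Omega\times Q$. Choose $C^1$ functions $\chi_i$ with $0\le\chi_i'\le1$ which are the identity on the $i$-th side of $\Omega\times Q$ and take values in a slightly larger interval. The functions
$$F_i\bigl(\chi_{i-1}(x_{i-1}),\chi_i(x_i),\chi_{i+1}(x_{i+1})\bigr)+x_{i-1}-\chi_{i-1}(x_{i-1})$$
satisfy (H) and define the same control sets in $Q$. This covers, for instance, the spatially discretized bistable equation with a controlled end and a no-flux end.

The sign of the backward coupling, on the other hand, cannot be left free. The system $\dot x_1=u+x_1-x_2$, $\dot x_2=x_1+x_2$ meets all the other assumptions of Theorem \ref{all}. Its eigenvalues are $1\pm i$, and by \cite{ADM} it has a control set which is a closed curve.

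Two cases are described less completely. For an arc outside the scope of Theorem \ref{param}, we have the description in Theorem \ref{cell} but no explicit chart. If some arc is unbounded or $u^\pm$ is a critical value of $U$, Lemma \ref{slab} locates the control sets with empty interior, but we do not list them unless there is no arc.
\end{remark}

\end{document}
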